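\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Ht}{\widetilde{\mathcal H}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\EVM}{\operatorname{EVM}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf The Optimal Worst-Case Order Of $k$-Stage\\
Compensation Of Weak Volterra Distortions In\\
Phase-Amplitude Modulation-Demodulation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanovic, Megretski, Li, Stojanovic and Osqui proposed to compensate a passband
Volterra distortion of strength $\delta$ by a short-memory nonlinearity followed
by one stage of long-memory LTI filters. We determine what $k$ such stages can
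achieve, for fixed $k$ and $\delta\to0$. The compensator has a fixed output
amplitude limit above the input peak, and is judged by its worst-case error vector
magnitude (EVM). Fixed-point iteration guarantees EVM $O(\delta^{k+1})$. We
construct, for every finite Volterra distortion, a $k$-stage compensator with EVM
$O(\delta^{2^k})$. It uses copies of two fixed filters and nonlinear memory
$O(\log^2(1/\delta))$. We then prove a matching lower bound for the cubic
distortion simulated by those authors, already on bursts of QAM symbols. The bound
allows arbitrary Lipschitz finite-memory nonlinearities, arbitrary LTI filters of
finite gain, and any number of parallel branches, all depending on $\delta$.
\end{abstract}

\section{Notation and Terminology}
\begin{tabular}{ll}
$j$ & the imaginary unit\\
$[a:b]$ & the set $\{a,a+1,\dots,b\}$\\
$\ell(X)$ & square summable sequences on $\mathbb Z$ with values in $X\subset\R^d$\\
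$\Hi$ & the Hilbert transform on $L^2(\R)$, with multiplier $-j\operatorname{sgn}$\\
$[Y,Y']$ & the bracket $DY\cdot Y'-DY'\cdot Y$ of two vector fields\\
$\Gamma^{(k)}$ & derived subgroups: $\Gamma^{(0)}=\Gamma$,
$\Gamma^{(k+1)}=[\Gamma^{(k)},\Gamma^{(k)}]$
\end{tabular}
\vskip3mm
\noindent Complex symbols are treated as vectors in $\R^2$, and the sampling
interval is $1$. A {\sl filter} is a discrete-time LTI system
$\mathbf G:\ell(\R^a)\to\ell(\R^b)$ of finite gain, not necessarily causal. Its
frequency response can be any bounded measurable $2\pi$-periodic matrix function
with $G(-\Omega)=\overline{G(\Omega)}$. A {\sl block} of memory $m$ is a system
\[ (\mathbf Vw)[n]=\Phi(w[n-m],\dots,w[n+m]),\qquad \Phi(0)=0 .\]
It is called {\sl polynomial} or {\sl Lipschitz} when $\Phi$ is.

\section{Introduction and Motivation}
We study the transmission chain of \cite{T14},
\[ u\ \longrightarrow\ \boxed{\mathbf C}\ \xrightarrow{\ w\ }\ \boxed{\mathbf M}\
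\xrightarrow{\ x\ }\ \boxed{\mathbf F}\ \xrightarrow{\ y\ }\ \boxed{\mathbf H}\
\longrightarrow\ \boxed{\mathbf D}\ \longrightarrow\ v .\]
The modulator, whose carrier frequency $M$ is a positive integer, is
\[ (\mathbf Mw)(t)=\phi(t)^Tw[\lfloor t\rfloor],\qquad
\phi(t)=(\cos2\pi Mt,\,-\sin2\pi Mt)^T. \]
The ideal band-pass filter $\mathbf H$ keeps the frequencies within $1/2$ of
$\pm M$, and the demodulator $\mathbf D$ is defined by $\mathbf{DHM}=\mathbf I$.
The distortion is a finite Volterra model
\begin{equation}\label{eq:F}
\mathbf F=\mathbf I+\delta\mathbf N,\qquad
(\mathbf Nx)(t)=\sum_{i}b_i\prod_{l=1}^{d_i}x(t-t_{i,l}),\qquad d_i\ge1 .
\end{equation}
The compensator $\mathbf C$ is meant to invert $\mathbf S=\mathbf{DHFM}$.

The main theorem of \cite{T14} represents $\mathbf S$ as a polynomial block
followed by a filter. The filter has long memory because its frequency response
jumps at $\Omega=\pi$ \cite{T15}. The approximate inverse $2\mathbf I-\mathbf S$
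has the same form, and \cite{T14} suggests, on this basis and from simulations,
that the form is necessary and sufficient. Since $2\mathbf I-\mathbf S$ leaves an
error of order $\delta^2$, two questions arise. Can a better block or a better
filter reduce this error? How much is gained by using the structure several times?

Fix an amplitude limit $A>1$. A {\sl $k$-stage compensator} is a series composition
\begin{equation}\label{eq:C}
\mathbf C=\mathbf V_k\mathbf L_k\mathbf V_{k-1}\cdots\mathbf V_1\mathbf L_1\mathbf V_0
\end{equation}
of filters $\mathbf L_i$ and Lipschitz blocks $\mathbf V_i$, where $\mathbf V_k$
takes values in the disc $|w|\le A$. Dimensions, memories, gains and Lipschitz
constants are finite but otherwise unrestricted. With a limiter at the output, a
plain Volterra compensator has $k=0$, and the structure of \cite{T14} has $k=1$.
(Their polynomials see only bounded inputs, so can be made Lipschitz.)

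Let the input alphabet $\mathcal A$ be a subset of the closed unit disc containing
$0$ and a grid $\{\pm a,\pm b\}^2$, $0<a<b$. Examples are the whole disc, and the
16QAM or 64QAM constellation together with an idle symbol. Put
\[ \EVM(\mathbf C)=\sup_{0\ne u\in\ell(\mathcal A)}
\frac{\|\mathbf{SC}u-u\|_2}{\|u\|_2},\qquad
E_k(\delta)=\inf_{\mathbf C\text{ as in (\ref{eq:C})}}\EVM(\mathbf C). \]
We prove that $E_k(\delta)=O(\delta^{2^k})$ for every model (\ref{eq:F}). For the
model simulated in \cite{T14}, and for the generic models described in
Theorem~\ref{th:ex}, we prove that
\begin{equation}\label{eq:main}
c_k\,\delta^{2^k}\le E_k(\delta)\le C_k\,\delta^{2^k}\qquad
(k\ge0,\quad 0<\delta<\delta_k)
\end{equation}
with positive constants $c_k,C_k,\delta_k$.

The usual ways to improve an approximate inverse are the $p$th-order inverse
\cite{Sch} and fixed-point iteration \cite{HV}. Here the iteration
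$w\leftarrow u-(\mathbf S-\mathbf I)w$ spends one stage for each power of $\delta$.
To see why one can do better, imagine that the long-memory filter is $\Hi$.
Cotlar's identity $\Hi f\cdot\Hi g=fg+\Hi(f\,\Hi g+g\,\Hi f)$ \cite{Cot} gives
\[ \Hi\big(f\,\Hi(g\,\Hi h)\big)=\Hi f\cdot\Hi(g\,\Hi h)
-\Hi(\Hi f\cdot g\cdot\Hi h)-fg\,\Hi h, \]
which replaces three stages by two. Our construction uses a version of this
identity to balance expression trees, in the spirit of parallel evaluation of
formulas \cite{Br}.

The closest earlier result we know concerns state-space sequence models. Heo et
al.\ \cite{Heo}, using cascade decompositions as in \cite{Kr}, show that $k$ layers
with commuting dynamics approximate a controlled flow on a short interval to order
$\epsilon^{2^k}$. They also give an error lower bound for one layer, and a
derived-length obstruction to exact simulation by $k$ layers. See \cite{Sha} for a
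related obstruction for finite groups. These arguments rest on commutativity of the
state updates in a layer. They do not cover (\ref{eq:C}), where a filter may be
noncausal and infinite-dimensional, with a merely measurable frequency response.

Our lower bound first shows that, on suitable random inputs, every filter acts as a
combination of $\mathbf I$ and $\Hi$. This step adapts Bourgain's transference by
widely separated frequencies \cite{Bou} and uses an analytic martingale \cite{Ed}.
We then take an input invariant under a Schottky group $\Gamma$. The output of $k$
stages stays invariant under $\Gamma^{(k)}$, while the inverse of $\mathbf S$
breaks that symmetry at order $\delta^{2^k}$. The idea of playing iterated
commutators against nested operations comes from Arnold's proof of Abel's theorem
and from topological Galois theory \cite{Kh}.

\section{Main Result}
We need the decomposition of \cite{T14,T15} in a form that exhibits the regularity
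of the filter, so we derive it briefly. For $s\in[0,1)$ we have
$(\mathbf{NM}w)(n+s)=r(s)^T(\mathbf Vw)[n]$, where the polynomial block $\mathbf V$
lists finitely many monomials and $r$ is a bounded real vector function. Knowing
$\mathbf Hy$ is equivalent to knowing $\int\phi(t)y(t)e^{-j\Omega t}dt$ for
$|\Omega|<\pi$. For $y=\mathbf Mv$ this integral is $Q(\Omega)\hat v(\Omega)$, where
\[ Q(\Omega)=\int_0^1\phi(s)\phi(s)^Te^{-j\Omega s}ds .\]
The matrix $Q(\Omega)$ is invertible for $|\Omega|\le\pi$, because for
$0\ne z\in\mathbb C^2$
\[ \Re\big(e^{j\Omega/2}z^*Q(\Omega)z\big)
=\int_0^1|\phi(s)^Tz|^2\cos\big(\Omega(s-\tfrac12)\big)ds>0 .\]
Therefore
\begin{equation}\label{eq:S}
\mathbf S=\mathbf I+\delta\mathbf{LV},\qquad
L(\Omega)=Q(\Omega)^{-1}\int_0^1\phi(s)r(s)^Te^{-j\Omega s}ds\quad(|\Omega|<\pi).
\end{equation}
This formula is analytic near $[-\pi,\pi]$. We write $L(\pm\pi)$ for its values at
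the endpoints.

Let $\mathcal G$ denote the $2\pi$-periodic functions, of one or several variables,
of Gevrey order $2$. These are the functions whose Fourier coefficients are
$O(\exp(-c|n|^{1/2}))$ for some $c>0$. Membership is a local property, which
analytic functions have. The class is an algebra and contains partitions of unity
\cite{Rod}. Fix a real even $\chi\in\mathcal G$ which equals $1$ near $0$ and
vanishes for $\pi/2\le|\Omega|\le\pi$. Let
\[ \kappa(\Omega)=-j\operatorname{sgn}(\Omega)\chi(\Omega),\qquad|\Omega|\le\pi, \]
extended periodically. Let $\mathbf K_0$ and $\mathbf K_\pi$ be the scalar filters
with responses $\kappa(\Omega)$ and $\kappa(\Omega-\pi)$.

\begin{theorem}\label{th:up}
Fix $\mathbf N$, $M$, $A>1$ and $k\ge0$. For $0<\delta\le1/2$ there is a $k$-stage
compensator with $\EVM(\mathbf C)=O(\delta^{2^k})$. Its filters are diagonal, with
entries $\mathbf I$, $\mathbf K_0$, $\mathbf K_\pi$. The block $\mathbf V_0$ has
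memory $O(\log^2(1/\delta))$, the other blocks are memoryless, and all dimensions
are bounded by a polynomial in $\log(1/\delta)$.
\end{theorem}

\begin{proof}
The proof rests on a lemma about products of frequency responses. For
$\xi\in\R^d$ and nonempty $B\subset[1:d]$ put $\xi_B=\sum_{i\in B}\xi_i$. A {\sl
nested product} is a function
\[ \prod_{i=1}^r\kappa(\xi_{B_i}-\alpha_i),\qquad\alpha_i\in\{0,\pi\}, \]
in which any two of the sets $B_i$ are either disjoint or comparable by inclusion.
Its {\sl height} is the largest number of factors whose sets have a common element.

\begin{lemma}\label{lem:tree}
A nested product with $r<2^k$ factors is almost everywhere equal to a finite linear
combination, with coefficients in $\mathcal G$, of nested products of height at
most $k$ whose sets lie in $\bigcup B_i$.
\end{lemma}

\begin{proof}
There are functions $g_0,\dots,g_3\in\mathcal G$ of $(x,y)$ such that, almost
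everywhere,
\begin{align}
\kappa(x+y)\kappa(x)={}&\kappa(x)\kappa(y)-\kappa(x+y)\kappa(y)\notag\\
&+g_0+g_1\kappa(x)+g_2\kappa(y)+g_3\kappa(x+y).\label{eq:cot}
\end{align}
Indeed, near the origin this holds with $g_0=-1$ and $g_1=g_2=g_3=0$, since
\[ \operatorname{sgn}(x+y)(\operatorname{sgn}x+\operatorname{sgn}y)
-\operatorname{sgn}x\operatorname{sgn}y=1\quad\text{a.e.} \]
Near any other point of the torus, at least two of $\kappa(x)$, $\kappa(y)$,
$\kappa(x+y)$ are Gevrey functions, and each of the three products in
(\ref{eq:cot}) is affine in the remaining one. A partition of unity gives
(\ref{eq:cot}).

We use induction on $r$, for all $k$ at once. The case $r=0$ is trivial.

(a) Suppose two factors have the same set. Their product is in $\mathcal G$,
because $\kappa^2=-\chi^2$ and $\kappa(\Omega)\kappa(\Omega-\pi)=0$ a.e. This
reduces $r$.

(b) Suppose there are several maximal sets. They are disjoint. Apply the induction
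hypothesis inside each of them and multiply the results.

(c) Otherwise the sets are distinct and one of them, $B_*$, contains all the
others. Group the other factors into {\sl branches}, one for each maximal set among
them. Let $s$ be the largest number of factors in a branch. If $s\le r/2$, then
$s<2^{k-1}$. Each branch can then be reduced to height $k-1$, and the factor of
$B_*$ adds one.

For $s>r/2$ we use a second induction, on $s$. Let $B$ be the maximal set of the
largest branch, and let $B'=B_*\setminus B\ne\emptyset$. Write the factors of $B_*$
and $B$ as $\kappa(x+y)$ and $\kappa(x)$. Then $y$ equals $\xi_{B'}$ up to a
multiple of $\pi$. Apply (\ref{eq:cot}). Each of the other $r-2$ sets lies in $B$ or
in $B'$, so all six resulting terms are nested products with coefficients in
$\mathcal G$. The last four have fewer than $r$ factors. The first falls under (a)
or (b). The second either falls under (a), or has one branch with $r-s<s$ factors
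inside $B'$ and other branches with at most $s-1$ factors. This closes both
inductions.
\end{proof}

Put $q=2^k$, and let $u$ range over square summable inputs with $|u[n]|\le1$. Say
that a signal $x$, depending on $u$ and $\delta$, is $\mathcal O(\delta^s)$ if
\[ \|x\|_p\le C_p\,\delta^s\|u\|_2^{2/p}\qquad\text{for every }p\in[2,\infty). \]
The input $u$ is $\mathcal O(1)$. By H\"older's inequality, the exponents $s$ add
when signals are multiplied. A filter whose response has bounded variation is
bounded on $\ell^p$ for $1<p<\infty$ (Stechkin's theorem, see \cite{EG}). Hence
delays, $\mathbf L$, $\mathbf K_0$ and $\mathbf K_\pi$ preserve
$\mathcal O(\delta^s)$.

Solve $w+\delta\mathbf{LV}w=u$ as a formal series $\sum_s\delta^sw_s$, and put
$\bar w=\sum_{s<q}\delta^sw_s$. Then $w_0=u$, each $w_s$ is $\mathcal O(1)$, and
$\mathbf S\bar w-u=\mathcal O(\delta^q)$. It suffices to find $\mathbf C$ with
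$\mathbf Cu=\bar w+\mathcal O(\delta^q)$. Indeed, this gives
$\mathbf{SC}u-u=\mathcal O(\delta^q)$, and the case $p=2$ is the required bound.

Each component of $w_s$ is a finite sum of expressions formed from components of
$u$ by products, delays, and $s$ entries of $\mathbf L$. If $x_1,\dots,x_d$ are the
occurrences of components of $u$ in such an expression, its value at time $n$ is
\[ (2\pi)^{-d}\int_{[-\pi,\pi]^d}m(\xi)\,\hat x_1(\xi_1)\cdots\hat x_d(\xi_d)\,
e^{jn(\xi_1+\dots+\xi_d)}d\xi .\]
Here an entry $L_{ab}$ applied to the subexpression in the variables $x_i$,
$i\in B$, contributes the factor $L_{ab}(\xi_B)$ to $m$.

Near $\pi$, the periodic function $L_{ab}$ equals an analytic function $L_-$ on the
left and an analytic function $L_+$ on the right. There it equals
$\frac12(L_++L_-)+\frac j2(L_+-L_-)\kappa(\Omega-\pi)$. By a partition of unity,
$L_{ab}=g_0+g_1\kappa(\cdot-\pi)$ a.e., with $g_0,g_1\in\mathcal G$. So $m$ is a
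$\mathcal G$-linear combination of nested products with at most $s<2^k$ factors. By
Lemma~\ref{lem:tree} we may take them all of height at most $k$.

Now expand the coefficients in Fourier series. Each component of $w_s$ becomes a
finite sum of series
\[ \sum_{l\in\mathbb Z^d}c_l\,
\mathbf T\big(x_1[\cdot+l_1],\dots,x_d[\cdot+l_d]\big),
\qquad |c_l|\le Ce^{-c|l|^{1/2}}, \]
where $\mathbf T$ is made of products and of filters $\mathbf K_0,\mathbf K_\pi$
nested at most $k$ deep. All the signals are real, so $c_l$ may be replaced by
$\Re c_l$. The outputs of $\mathbf T$ are $\mathcal O(1)$ uniformly in $l$. We make
three changes, each of which alters the result by $\mathcal O(\delta^q)$.
\begin{enumerate}
\item Drop the terms with $|l|>C'\log^2(1/\delta)$, for a large constant $C'$.
\item Before each multiplication, clip both factors to $[-1/\delta,1/\delta]$.
Clipping changes $x$ by at most $\delta^q|x|^{q+1}$. By induction along
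$\mathbf T$, its output changes by $\mathcal O(\delta^q)$, uniformly in $l$.
\item Project the result $w$ onto the disc of radius $A$. Since $|u[n]|\le1<A$, the
change is at most $(A-1)^{1-q}|w[n]-u[n]|^q$, and $w-u=\mathcal O(\delta)$.
\end{enumerate}
The system obtained has the form (\ref{eq:C}). Its blocks are Lipschitz, all delays
are in $\mathbf V_0$, and the number of terms is bounded by a polynomial in
$\log(1/\delta)$.
\end{proof}

The lower bound depends on the response of $\mathbf N$ to alternating symbols. For
$a\in\R^2$ let $x_a(t)=(-1)^{\lfloor t\rfloor}\phi(t)^Ta$, and define a polynomial
map $h:\R^2\to\R^2$ by
\begin{equation}\label{eq:h}
h(a)=\Im\Big\{\tfrac12Q(\pi)^{-1}\int_0^2\phi(t)\,(\mathbf Nx_a)(t)\,e^{-j\pi t}dt\Big\}.
\end{equation}
Equivalently, if $\mathbf V$ maps the sequence $(-1)^na$ to $v_0+(-1)^nv_1$, then
$h(a)=(\Im L(\pi))v_1$. Let $a_1,\dots,a_{16}$ be the grid points in $\mathcal A$.
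Define vector fields on $\R^2$, and spaces of such fields, by
\[ Y_i(c)=h(c+a_i)-h(c),\qquad \Y_0=\operatorname{span}\{Y_1,\dots,Y_{16}\},\]
\[ \Y_{k+1}=\operatorname{span}\{[Y,Y']:\ Y,Y'\in\Y_k\}. \]

\begin{theorem}\label{th:low}
Fix $\mathbf N$, $M$, $\mathcal A$, $A>1$ and $k\ge0$. Suppose that some field in
$\Y_k$ does not vanish at the origin. Then there are $c_k,\delta_k>0$ such that
$\EVM(\mathbf C)\ge c_k\delta^{2^k}$ for every $\delta\in(0,\delta_k)$ and every
$k$-stage compensator $\mathbf C$.
\end{theorem}

\begin{proof}
We need two lemmas. The first replaces an arbitrary filter by the Hilbert
transform, and the second supplies the test input.

Call a matrix $\mu$ a {\sl limit value} of a frequency response $G$ if, for all
$t,\eta>0$, the set of $\Omega\in(0,t)$ with $\|G(\Omega)-\mu\|<\eta$ has positive
measure. Limit values exist, since the essential ranges of $G$ on the intervals
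$(0,t)$ are nested nonempty compact sets. For $f\in L^2(\R;\R^d)$ put
\[ \mu\star f=\Re\big(\mu(f+j\Hi f)\big)=(\Re\mu)f-(\Im\mu)\Hi f .\]
An {\sl $R$-sample} is a sequence of real random variables $X[1],\dots,X[W]$, not
necessarily independent, where $W$ is even and each $X[n]$ has density
$R/(\pi(R^2+x^2))$. Let $f\circ X$ be the signal equal to $f(X[n])$ on $[1:W]$ and
to zero elsewhere. For random signals we use the norm
$\|v\|_*^2=(\pi R/W)\,\mathbb E\|v\|_2^2$.

\begin{lemma}\label{lem:tr}
Let $\mathbf G$ be a filter with limit value $\mu$, let $f\in L^2(\R;\R^d)$, and let
$\eta>0$. For every sufficiently large $R$ there is an $R$-sample with
\[ \|\mathbf G(f\circ X)-(\mu\star f)\circ X\|_*\le\eta. \]
\end{lemma}

\begin{proof}
The function $F=f+j\Hi f$ belongs to the Hardy space $H^2$ of the upper half-plane.
(For the facts on Hardy spaces and conjugate functions used here and below, see
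\cite{Gar}.) The map $\psi(z)=jR(1+z)/(1-z)$ takes the disc onto that half-plane,
and takes the uniform law on the circle to the law of an $R$-sample. We have
$F\circ\psi=\sum_{p\ge0}F_pz^p$ in $L^2$ of the circle, with $F_0=F(jR)$. The number
$F(jR)$ is a constant multiple of $\int_0^\infty\hat f(\xi)e^{-R\xi}d\xi$, and
$\sqrt R\,e^{-R\xi}\to0$ weakly in $L^2(0,\infty)$. Thus for all large $R$ we have
$|F_0|\le\eta_R:=\eta/\sqrt{\pi R}$. Fix such an $R$.

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the unit circle. For
$\beta\in(0,1)$ put
\[ Z_0=0,\qquad Z_i=Z_{i-1}+d_i,\qquad d_i=\beta(1-|Z_{i-1}|)\zeta_i .\]
This is a martingale with $|Z_i|<1$, so $\sum_i\mathbb E|d_i|^2\le1$. Hence
$\mathbb E(1-|Z_N|)^2\le\beta^2$ for some $N\ge1$. Almost surely $Z_N\ne0$. Put
$Z=Z(\zeta_1,\dots,\zeta_N)=Z_N/|Z_N|$. A common rotation of the $\zeta_i$ rotates
$Z$, so $Z$ is uniform on the circle.

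Let $\Lambda\subset\mathbb Z^N$ consist of the vectors whose last nonzero coordinate
is $+1$. For $p\ge1$, Taylor's formula gives
\[ Z_N^p=\sum_{i=1}^NpZ_{i-1}^{p-1}d_i+\sum_{i=1}^Nr_i,\qquad
|r_i|\le\tfrac12p^2|d_i|^2\le\tfrac12p^2\beta|d_i| .\]
The first sum lies in the closed span of the characters $\zeta^l$, $l\in\Lambda$.
Given the past, $r_i$ is a polynomial in $\zeta_i$ without constant term. So the
$r_i$ are orthogonal, and their sum has $L^2$ norm at most $p^2\beta/2$. Also
$\|Z^p-Z_N^p\|_{L^2}\le p\beta$. Thus $Z^p$ is within $2p^2\beta$ of that span.
Truncating the series of $F\circ\psi$ and then taking $\beta$ small, we obtain a
finite set $\Lambda'\subset\Lambda$ and a polynomial
\begin{equation}\label{eq:P}
P(\zeta)=\sum_{l\in\Lambda'}P_l\zeta^l,\qquad
\|F(\psi(Z))-P\|_{L^2}\le2\eta_R .
\end{equation}

Let $B$ be the set of Lebesgue points $\Omega>0$ of $G$ at which
$\|G(\Omega)-\mu\|\,\|P\|_{L^2}\le\eta_R$. Each set $B_t=B\cap(0,t)$ has positive
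measure. We claim that for every finite $\Lambda'\subset\Lambda$ and every $t>0$
there is $\theta\in(-t,t)^N$ with $l\cdot\theta\in B$ for all $l\in\Lambda'$. This is
clear for $N=1$. For $N>1$, translation is continuous in $L^1$. So for all small
enough $\theta'\in\R^{N-1}$, the set $B_t$ and its translates
$B_t-l'\cdot\theta'$, $(l',1)\in\Lambda'$, have a common point $\theta_N$. By
induction on $N$, such a small $\theta'$ can be chosen with $l'\cdot\theta'\in B$
whenever $(l',0)\in\Lambda'$. Then $\theta=(\theta',\theta_N)$ proves the claim.

With this $\theta$, put
$\zeta[n]=(\zeta_1e^{jn\theta_1},\dots,\zeta_Ne^{jn\theta_N})$ and
$X[n]=\psi(Z(\zeta[n]))$. This is an $R$-sample for every even $W$. Let
$v[n]=P(\zeta[n])$ on $[1:W]$, and $v[n]=0$ elsewhere. By (\ref{eq:P}),
$\|F\circ X-v\|_*\le2\eta$. Orthogonality of the characters and Parseval's identity
give
\[ \|(\mathbf G-\mu)v\|_*^2=\pi R\sum_{l\in\Lambda'}\frac1{2\pi}\int_{-\pi}^{\pi}
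|(G(\Omega)-\mu)P_l|^2\,\frac1W\Big|\sum_{n=1}^We^{jn(l\cdot\theta-\Omega)}\Big|^2d\Omega .\]
Fej\'er means converge at Lebesgue points. So as $W\to\infty$ the right side tends to
$\pi R\sum_l|(G(l\cdot\theta)-\mu)P_l|^2\le\eta^2$. For large $W$ we conclude that
$\|(\mathbf G-\mu)(F\circ X)\|_*\le(2+4\|G\|_\infty)\eta$. Take real parts and
rescale $\eta$.
\end{proof}

Let $d\nu=dx/(\pi(1+x^2))$. Let $\Ht$ be the conjugate function operator of the
circle, carried to $(\R,\nu)$ by the Cayley map. It is bounded on $L^p(\nu)$ for
$1<p<\infty$, and it annihilates constants. For $f\in L^2(\R)$ we have
$\Hi f=\Ht f+\int\Hi f\,d\nu$. If $\gamma$ is a M\"obius automorphism of the upper
half-plane, then $f\mapsto f\circ\gamma$ is bounded on each $L^p(\nu)$. Since
harmonic conjugates are unique up to constants,
\begin{equation}\label{eq:per}
(\Ht f)\circ\gamma=\Ht(f\circ\gamma)+\lambda_\gamma(f),\qquad
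\lambda_\gamma(f)=\int(\Ht f)\circ\gamma\,d\nu .
\end{equation}

\begin{lemma}\label{lem:gr}
There are M\"obius automorphisms $\gamma_1,\dots,\gamma_{16}$, generating a group
$\Gamma$, and disjoint bounded $\Gamma$-invariant measurable sets
$B_1,\dots,B_{16}\subset\R$, such that the matrix
$\Pi_{li}=\lambda_{\gamma_l}(1_{B_i})$ is invertible.
\end{lemma}

\begin{proof}
For $0<r<1/2$ put $\gamma_l(z)=3l+1-r^2/(z-3l)$. Consider the $32$ disjoint closed
intervals of radius $r$ centered at the points $3l$ and $3l+1$, and let $O$ be the
complement of their union in $\R\cup\{\infty\}$. The map $\gamma_l$ sends the outside
of the interval at $3l$ into the interval at $3l+1$, and $\gamma_l^{-1}$ does the
reverse. So every nonempty reduced word in the generators sends $O$ into one of the
intervals. Hence the sets $\gamma O$, $\gamma\in\Gamma$, are pairwise disjoint. Put
\[ B_i=\bigcup_{\gamma\in\Gamma}\gamma\big(O\cap[3i,3i+1]\big). \]
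These sets are disjoint and invariant, and $B_i$ differs from $[3i,3i+1]$ only
within the $32$ intervals.

The function $F_i(z)=\frac j\pi\int_{B_i}\frac{dy}{z-y}$ has boundary values
$1_{B_i}+j\Hi1_{B_i}$. By (\ref{eq:per}), $F_i\circ\gamma_l-F_i=j\Pi_{li}$ in the upper
half-plane. On the line $\Im z=r$,
\[ \Big|\Im F_i(z)-\frac1\pi\log\frac{|z-3i|}{|z-3i-1|}\Big|\le\frac{64r}{\pi r}
=\frac{64}\pi .\]
Take $z=3l+jr$, for which $\gamma_l(z)=3l+1+jr$. We get
$\Pi=\frac2\pi\log(1/r)\,I+O(1)$ as $r\to0$, so $\Pi$ is invertible for small $r$.
\end{proof}

We now prove the theorem. Fix the group and the sets of Lemma~\ref{lem:gr}, and put
\[ U=\sum_{i=1}^{16}a_i1_{B_i}\in L^2(\R;\R^2),\qquad q=2^k,\qquad
\varepsilon=\EVM(\mathbf C). \]
We may assume $\varepsilon\le1$.

\medskip\noindent{\sl Step 1: reduction to the real line.}
For a pair $f=(f_0,f_1)$ of functions in $L^2(\R;\R^d)$ and an $R$-sample $X$, put
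\[ (Jf)[n]=(f_0\circ X)[n]+(-1)^n(f_1\circ X)[n]. \]
Since $W$ is even,
\begin{equation}\label{eq:J}
\|Jf\|_*^2=\int_\R\big(|f_0|^2+|f_1|^2\big)\frac{R^2}{R^2+x^2}\,dx .
\end{equation}
Every block is a delay line, which is a filter, followed by a memoryless map. The
polynomial in (\ref{eq:S}) receives only symbols of modulus at most $A$, so we may
modify it elsewhere to make it Lipschitz. Thus $\mathbf{SC}$ is a chain of filters
and of memoryless Lipschitz maps that fix zero. Give each link a {\sl reduced}
version, acting on pairs:
\begin{align*}
\Phi^\flat f&=\tfrac12\big(\Phi(f_0+f_1)+\Phi(f_0-f_1),\ \Phi(f_0+f_1)-\Phi(f_0-f_1)\big),\\
\mathbf G^\flat f&=(\mu_0\star f_0,\ \mu_1\star f_1).
\end{align*}
Here $\mu_0$ and $\mu_1$ are limit values of $G(\Omega)$ and $G(\Omega+\pi)$. Composing
the reduced links defines $\mathbf C^\flat$ and $\mathbf S^\flat$. From now on we
identify $a\in\R^2$ with the pair $(0,a)\in\R^4$, and feed $U=(0,U)$ into the
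reduced chain.

We have $\Phi(Jf)=J\Phi^\flat f$ exactly. For the filters, form one block-diagonal
filter from all the responses $G(\Omega)$ and $G(\Omega+\pi)$ in the chain. Choose the
$\mu_0,\mu_1$ as the blocks of one of its limit values. Apply Lemma~\ref{lem:tr} to
this filter and to the stacked inputs of the reduced filters. This gives a single
$R$-sample for which $\|\mathbf GJf-J\mathbf G^\flat f\|_*\le2\eta$ at every filter
of the chain, where $f$ is its reduced input. By induction along the chain,
\[ \|\mathbf{SC}JU-J\mathbf S^\flat\mathbf C^\flat U\|_*\le K\eta, \]
where $K$ depends on the chain but not on $\eta$ or $R$. Every realization of $JU$
lies in $\ell(\mathcal A)$, so $\|\mathbf{SC}JU-JU\|_*\le\varepsilon\|JU\|_*$. Use
(\ref{eq:J}), let $R\to\infty$, and then let $\eta\to0$. For $w=\mathbf C^\flat U$ we
obtain
\begin{equation}\label{eq:red}
\|\mathbf S^\flat w-U\|_{L^2(\R)}\le\varepsilon\|U\|_{L^2(\R)} .
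\end{equation}
The constant $K$ has disappeared. All constants below are independent of
$\mathbf C$ and $\delta$.

The function $w$ takes values in the compact convex set
$\Xi=\{(w_0,w_1):|w_0\pm w_1|\le A\}$. A unit delay reduces to
$(f_0,f_1)\mapsto(f_0,-f_1)$, so every reduced block acts pointwise. In particular,
$\mathbf V^\flat w=(v_0,v_1)$, where $v_0+(-1)^nv_1$ is the response of $\mathbf V$ to
the sequence $w_0+(-1)^nw_1$. For $\mathbf L$ the limit values are the real matrix
$L(0)$ and the matrix $L(-\pi)=\overline{L(\pi)}$. Hence
\[ \mathbf S^\flat w=w+\delta g(w)+\delta\,\Hi\tilde h(w), \]
where $g=(L(0)v_0,(\Re L(\pi))v_1)$ and $\tilde h=(0,(\Im L(\pi))v_1)$ are polynomial
maps of $\R^4$ that fix zero. Under our identification, $\tilde h$ takes values in
$\R^2$ and equals $h$ on $\R^2$.

\medskip\noindent{\sl Step 2: the symmetry of the compensator.}
Suppose $f\in L^2(\R;\R^d)$ is invariant under $\Gamma^{(i)}$. Any pointwise function
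of $f$ is then also invariant. By (\ref{eq:per}),
$(\Hi f)\circ\gamma=\Hi f+\lambda_\gamma(f)$ for $\gamma\in\Gamma^{(i)}$. So
$\gamma\mapsto\lambda_\gamma(f)$ is a homomorphism from $\Gamma^{(i)}$ to $\R^d$, and
it vanishes on commutators. Thus $\Hi f$ is invariant under $\Gamma^{(i+1)}$. Since
$U$ is $\Gamma$-invariant and $\mathbf C$ has $k$ stages,
\begin{equation}\label{eq:inv}
w\circ\gamma=w\qquad\text{for all }\gamma\in\Gamma^{(k)} .
\end{equation}

\medskip\noindent{\sl Step 3: the inverse breaks this symmetry.}
Put $\mathcal Tf=f+\delta g(f)+\delta\Ht\tilde h(f)$. In this step $\delta$ is a formal
variable. For $c\in\R^2$, the equation
\[ \mathcal Ty_c=U+c \]
has a unique formal series solution $y_c=U+c+O(\delta)$, found recursively. Its
coefficients are polynomials in $c$ over the algebra $\bigcap_{p<\infty}L^p(\nu)$, so
a formal series may be substituted for $c$. Compose the equation with
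$\gamma\in\Gamma$. By (\ref{eq:per}) and uniqueness,
\begin{equation}\label{eq:mon}
y_c\circ\gamma=y_{\rho_\gamma(c)},\qquad
\rho_\gamma(c)=c-\delta\,\lambda_\gamma\big(\tilde h(y_c)\big).
\end{equation}
Formal maps $c+O(\delta)$ with polynomial coefficients form a group under
composition. Since $y_c$ determines $c$, we have
$\rho_{\gamma\circ\gamma'}=\rho_{\gamma'}\circ\rho_\gamma$.

Call a field $Y$ {\sl realized at level $i$} if
$\rho_\gamma=\mathrm{id}+\delta^{2^i}Y+O(\delta^{2^i+1})$ for some
$\gamma\in\Gamma^{(i)}$. We claim that the span of these fields contains $\Y_i$. Since
$h(U+c)=h(c)+\sum_i1_{B_i}Y_i(c)$,
\[ \rho_{\gamma_l}=\mathrm{id}-\delta\sum_i\Pi_{li}Y_i+O(\delta^2). \]
As $\Pi$ is invertible, the claim holds at level $0$. Next, if
$\rho=\mathrm{id}+\delta^sY+O(\delta^{s+1})$ and
$\rho'=\mathrm{id}+\delta^sY'+O(\delta^{s+1})$ with $s\ge1$, then Taylor expansion
gives $\rho\circ\rho'-\rho'\circ\rho=\delta^{2s}[Y,Y']+O(\delta^{2s+1})$. Therefore
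\[ (\rho\circ\rho')\circ(\rho'\circ\rho)^{-1}
=\mathrm{id}+\delta^{2s}[Y,Y']+O(\delta^{2s+1}). \]
So the bracket of two fields realized at level $i$ is realized at level $i+1$. The
claim follows by bilinearity.

By the hypothesis of the theorem, some $\gamma\in\Gamma^{(k)}$ realizes at level $k$ a
field $Y$ with $Y(0)\ne0$. Fix this $\gamma$. By (\ref{eq:mon}),
$y_c\circ\gamma=y_c+\delta^qY(c)+O(\delta^{q+1})$. Let $\bar y_c$ be the series $y_c$
truncated after the power $\delta^q$. Then, for all real $\delta$ and all
$c\in\R^2$,
\begin{equation}\label{eq:jump}
\bar y_c\circ\gamma-\bar y_c=\delta^qY(c).
\end{equation}

\medskip\noindent{\sl Step 4: comparison.}
The maps $g$ and $\tilde h$ are Lipschitz on $\Xi$. So for small $\delta$ we have
$\|w\|_{L^2(\R)}\le2\|\mathbf S^\flat w\|_{L^2(\R)}\le4\|U\|_{L^2(\R)}$, and
\begin{equation}\label{eq:stab}
\|f-f'\|_{L^2(\nu)}\le2\|\mathcal Tf-\mathcal Tf'\|_{L^2(\nu)}
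\quad\text{for all $\Xi$-valued }f,f'.
\end{equation}
Take $c=-\delta\int\Hi\tilde h(w)\,d\nu\in\R^2$. Then $c=O(\delta)$, and
(\ref{eq:red}) gives $\|\mathcal Tw-U-c\|_{L^2(\nu)}=O(\varepsilon)$.

For small $\delta$, the ball of radius $(A-1)/4$ about each value of $U+c$ lies in
$\Xi$. Let $y$ be the pointwise nearest-point projection of $\bar y_c$ onto $\Xi$.
Then $|y-\bar y_c|\le C|\bar y_c-U-c|^{q+1}$. Since $\bar y_c-U-c=O(\delta)$ in every
$L^p(\nu)$, $p<\infty$, we get $y-\bar y_c=O(\delta^{q+1})$ in each of these spaces. By
H\"older's inequality,
\[ \mathcal Ty=\mathcal T\bar y_c+O(\delta^{q+1})=U+c+O(\delta^{q+1})
\quad\text{in }L^2(\nu). \]
Now (\ref{eq:stab}), applied to $w$ and $y$, gives
$\|w-\bar y_c\|_{L^2(\nu)}=O(\varepsilon+\delta^{q+1})$. Composition with the fixed map
$\gamma$ is bounded on $L^2(\nu)$, so (\ref{eq:inv}) and (\ref{eq:jump}) yield
\[ \delta^q|Y(c)|=\|(\bar y_c-w)\circ\gamma-(\bar y_c-w)\|_{L^2(\nu)}
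\le C(\varepsilon+\delta^{q+1}). \]
For small $\delta$ we have $|Y(c)|\ge|Y(0)|/2$, and hence
$\varepsilon\ge c_k\delta^q$.
\end{proof}

\section{Results for the Simulated Model}
The simulations in \cite{T14} use 64QAM symbols and the distortion
\begin{equation}\label{eq:ex}
(\mathbf Nx)(t)=-x(t-\tau_1)x(t-\tau_2)x(t-\tau_3),\qquad
0\le\tau_1\le\tau_2\le\tau_3<1,
\end{equation}
with $M=10$ and $\tau=(0.2,0.3,0.4)$. For this model the hypothesis of
Theorem~\ref{th:low} can be checked by hand, for all $k$ at once.

\begin{theorem}\label{th:ex}
Fix $\mathcal A$ and $A>1$. The two-sided bound (\ref{eq:main}) holds for every
$k\ge0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathbf N$ is given by (\ref{eq:ex}), each $M\tau_i$ is an integer, and
\[ \sigma=\sin\pi\tau_1-\sin\pi\tau_2+\sin\pi\tau_3\ne0. \]
This includes the parameters of \cite{T14}, for which $\sigma\approx0.73$.
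\item[(b)] $\mathbf N$ is given by (\ref{eq:ex}), $M\ge2$, and $\tau$ lies outside a
set of measure zero.
\item[(c)] $\mathbf N$ is given by (\ref{eq:F}) with a fixed list of monomials, one of
which is as in (a) or (b), and the vector $(b_i)$ lies outside a set of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $s(t)=(-1)^{\lfloor t\rfloor}$. Checking the four subintervals into which the
$\tau_i$ divide $[0,1)$ shows that
\[ s_\tau(t):=\prod_{i=1}^3s(t-\tau_i)=s(t-\tau_1)-s(t-\tau_2)+s(t-\tau_3). \]
Since $\phi(t-\tau_i)=\phi(t)$, formula (\ref{eq:h}) becomes
\[ h(a)=-\Im\Big\{Q(\pi)^{-1}\int_0^1\phi(t)\,(\phi(t)^Ta)^3s_\tau(t)e^{-j\pi t}dt\Big\}. \]
The Laplacian of $(\phi^Ta)^3$ with respect to $a$ is $6\phi^Ta$. Also
\[ \int_0^1\phi(t)\phi(t)^Ts(t-\tau_i)e^{-j\pi t}dt=e^{-j\pi\tau_i}Q(\pi), \]
because the integrand has period $1$. Hence $\nabla^2h(a)=6\sigma a$.

By Taylor's formula,
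$Y_i=\sum_{1\le|\alpha|\le3}a_i^\alpha\,\partial^\alpha h/\alpha!$. Monomials of degree
at most three are linearly independent on a $4\times4$ grid. So $\Y_0$ is the span of
the derivatives of $h$ of orders one, two and three. It contains the field $I(c)=c$,
which is a multiple of $\nabla^2h$. It also contains the derivatives of $I$, which are
the constant coordinate fields $e_1,e_2$.

If $Y$ is homogeneous of degree $d$, then $[Y,I]=(d-1)Y$. So $\Y_1$ contains the first
derivatives of $h$, for which $d=2$, and the third derivatives, for which $d=0$. It
contains the second derivatives because $[\partial_ih,e_l]=\partial_l\partial_ih$. Thus
$\Y_0\subset\Y_1$, and by induction $\Y_k\subset\Y_{k+1}$. Every $\Y_k$ therefore
contains $e_1$, and Theorems~\ref{th:up} and~\ref{th:low} apply.

(b) Split the integral (\ref{eq:h}) at the jumps of its integrand. This shows that the
coefficients of $h$ are restrictions of real analytic functions of $\tau\in\R^3$. The
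same is then true of the value at $0$ of each iterated bracket of the $Y_i$. By (a),
for each $k$ one of the brackets spanning $\Y_k$ has a nonzero value at $0$ when
$\tau=(1/M,1/M,1/M)$. That value is therefore nonzero outside a null set. Take the
union of these null sets over $k$.

(c) The map $h$ is linear in $(b_i)$, so the same values are polynomials in $(b_i)$. For
each $k$, one of them is nonzero at the vector that gives (\ref{eq:ex}). Conclude as
in (b).
\end{proof}

\begin{table}[h]
\caption{Exponent of $\delta$ in the worst-case EVM for the model of \cite{T14}}
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
Number of stages & 0 & 1 & 2 & 3 & 4 & $k$\\
\hline\hline
Guaranteed by fixed-point iteration & 1 & 2 & 3 & 4 & 5 & $k+1$\\
\hline
Best possible & 1 & 2 & 4 & 8 & 16 & $2^k$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}
For the model simulated in \cite{T14}, the bound (\ref{eq:main}) shows in what sense
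the structure proposed there is necessary and sufficient. Without a filter stage, no
degree and no finite memory bring the worst-case error below order $\delta$. With one
stage, $2\mathbf I-\mathbf S$ followed by a limiter is optimal up to a constant factor.
To reach error $O(\delta^p)$, $p\ge1$, exactly $\lceil\log_2p\rceil$ stages are
required, and parallel branches cannot replace any of them.

The lower bound counts only filters that are discontinuous at frequency $0$ or $\pi$.
A response that is continuous at both points has real limit values, so its reduced
version acts pointwise. Any number of such filters, for example stable rational ones,
can be inserted in (\ref{eq:C}) without affecting Theorem~\ref{th:low}.

The results are asymptotic in $\delta$ for fixed $k$, and we have not estimated the
constants. The lower bound uses the amplitude limit, which keeps the compensator in
the region where the distortion has small incremental gain. It is also a worst-case
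bound. Its test signals are bursts of alternating symbols that depend on the
compensator, in line with the remark in \cite{T14} that necessity relies on inputs
occupying the whole band. We claim no lower bound for the average error on
independent random symbols, or for oversampled inputs.

\end{document}
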